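# Shrinkage for Categorical Regressors with Unknown Ties

Claude

*Autonomous unpublished manuscript*

This paper asks when an estimator of $J$ group means can profit from unknown ties and still never have larger risk than ordinary least squares. We work in the Gaussian model with known equal variances and total squared error loss. Distinct locations are at least $L\ge100\sqrt{\log J}$ standard errors apart, so that a pretest recovers the ties and saves one unit of risk for each. For dominating estimators we find an all-or-nothing transition as $J\to\infty$, at $2+3\log J/\log L$ ties. Below it, none can guarantee a nonvanishing saving. Above it, one explicit estimator, which uses $L$, saves at least $(1-o(1))(s-2)$ from $s$ ties. We also determine the critical separation, up to logarithms, for every fixed pattern of $s\ge3$ ties. If the tied clusters have sizes $m_1,\dots,m_b$ and $q=\sum_i(m_i-2)$, it is $J^{(3-q)_+/(s-2)}$. Thus three tied pairs need a separation of order $J^3$ and a cluster of four needs about $J$, whereas a power of $\log J$ suffices for a cluster of five.

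# 1. Introduction

Some levels of a categorical regressor often share a location while the others are far apart. A researcher who knew the tied levels would pool them. One who does not can select a model, at the price of doing worse than ordinary least squares (OLS) for some parameter values. She can also use an estimator that dominates OLS, and may then gain very little from the ties.

Heiler and Mareckova (2019) exhibit both outcomes. Their feasible pairwise cross-smoothing (PCS) estimator dominates OLS in asymptotic risk once there are four groups, but its advantage disappears when a single group becomes distant. In their simulations, selection by Mallows $C_p$ can still profit from ties in distant systems, while it inflates the risk elsewhere. They propose the case of many groups with repeated locations for further research.

We determine how far any dominating estimator can go in this direction. Suppose that the distinct locations are at least $L$ standard errors apart, and call $s=J-\#\{\text{distinct locations}\}$ the number of ties. A separation of order $\sqrt{\log J}$ reveals the ties with overwhelming probability. It turns out that a dominating estimator may be unable to use them until $L$ is a power of $J$.

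Pooling of factor levels is usually done by fusion penalties, see Bondell and Reich (2009) and Stokell et al. (2021). These methods aim at recovering the partition, and consistent selection is known to have poor maximal risk (Leeb and Pötscher, 2008). A recent preprint on grouped heterogeneity (arXiv:2612.49268) proposes an estimator whose aggregate loss is asymptotically no larger than that of the cell means. Barletta and Dytso (2026) show that a Gaussian mixture with $K$ atoms has Fisher information at least of order $\log K/K^2$. This bounds from below the Bayes saving per group under a known prior with $K$ locations. None of these results imposes exact dominance.

Exact dominance with a known target subspace goes back to Stein (1956) and James and Stein (1961). It saves $s-2$ on a subspace of codimension $s\ge3$. The closest earlier work is the multiple shrinkage of George (1986), which retains dominance while adapting among finitely many targets. Bhagwat et al. (2026) construct proper Bayes minimax multiple shrinkage estimators. We are not aware of a result in this literature that determines how the separation must grow with the number of groups, or that bounds it from below for all dominating estimators.

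We contribute such a bound and estimators that match it. The critical number of ties is $2+3\log J/\log L$, which returns to Stein's value of two when $L$ is very large. For a fixed pattern of ties, the critical separation depends on the cluster sizes and not only on $s$. In particular, the four groups that suffice in Heiler and Mareckova (2019) become five when the tied groups have to be found among many others at moderate separation.

The proofs use several known ideas. The connection between risk improvements and Dirichlet forms is due to Brown (1971). Our auxiliary estimator applies to spacings the truncation at an order statistic introduced by Stein (1981). The result for general patterns rests on a Hardy inequality for the set on which a given pattern of near-collisions occurs. Hoffmann-Ostenhof et al. (2008) prove many-particle Hardy inequalities with pairwise inverse-square weights. Our weight is different, and we treat it by dyadic localization in the tradition of Fefferman (1983), together with the logarithmic Sobolev inequality.

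Section 2 sets up the model. Section 3 bounds the saving of all dominating estimators. Section 4 constructs the estimators. Section 5 derives the thresholds. Section 6 concludes. All proofs are in the Appendix.

# 2. Systems with Ties

## 2.1. The Model

Let $J\ge4$ and observe
$$X=\delta+Z,\qquad Z\sim\mathcal N(0,I_J),\qquad \delta\in\mathbb R^J .$$
This is the law of the standardized cell means in a balanced normal design with known variance. It is also the limit in which Heiler and Mareckova (2019) evaluate asymptotic risk when the cells have equal precision. We write $|\cdot|$ for the Euclidean norm and $|\cdot|_\infty$ for the maximum norm.

The *gain* of an estimator $X-g(X)$ over OLS is
$$W_g(\delta)=J-E|X-g(X)-\delta|^2=E\big[2Z'g(X)-|g(X)|^2\big].$$
It is concave in $g$. We call $g$ *dominating* if $W_g(\delta)\ge0$ for all $\delta\in\mathbb R^J$.

For a partition $\pi$ of $\{1,\dots,J\}$, let $P_\pi$ be the projection that replaces each coordinate by its block average, and let $V_\pi$ be its range. The number of ties $s=s(\pi)$ is the codimension of $V_\pi$. The *pattern* of $\pi$ is the list $\mathbf m=(m_1,\dots,m_b)$ of block sizes that exceed one. Then $s=\sum_i(m_i-1)$, and we put
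$$q=\sum_{i=1}^b(m_i-2)=s-b .$$

**Definition 1** *Let $S_\pi(L)$ be the set of $\delta\in V_\pi$ whose values on different blocks differ by at least $L$. The guaranteed gain over a family $\Pi$ of partitions is*
$$G(\Pi,L)=\sup_{g\text{ dominating}}\ \inf_{\pi\in\Pi}\ \inf_{\delta\in S_\pi(L)}W_g(\delta).$$
*We write $G_s$ if $\Pi$ contains all partitions with $s$ ties, and $G_{\mathbf m}$ if it contains all partitions with pattern $\mathbf m$.*

The estimator may depend on $\Pi$ and $L$, but it has to dominate on all of $\mathbb R^J$. Known unequal precisions with a bounded ratio affect only constants.

**Lemma 2.1** *Let $G_\gamma$ be the guaranteed gain for independent $X_j\sim\mathcal N(\delta_j,1/\gamma_j)$ under the loss $\sum_j\gamma_j(\hat\delta_j-\delta_j)^2$. With $a=\gamma_{\min}/\gamma_{\max}$,*
$$a\,G(\Pi,L\sqrt{\gamma_{\min}})\le G_\gamma(\Pi,L)\le a^{-1}G(\Pi,L\sqrt{\gamma_{\max}}).$$

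## 2.2. Oracle and Pretest Benchmarks

For the remainder we assume
$$L\ge100\sqrt{\log J}.\tag{2.1}$$
For $t>0$ define
$$\Omega_\pi(t)=\{x:\ |x_i-x_j|<t\text{ if and only if $i$ and $j$ share a block of }\pi\}.$$
For a given $t$ these sets are disjoint. The pretest estimator equals $P_\pi X$ if $X\in\Omega_\pi(L/2)$ for some $\pi$, and $X$ otherwise.

**Proposition 2.1** *Every $g$ satisfies $\inf_{S_\pi(L)}W_g\le s(\pi)$. For every $\pi$, the pretest estimator has gain at least $s(\pi)-J^{-10}$ on $S_\pi(L)$.*

Under (2.1), ignorance of the partition therefore costs essentially nothing. Any further shortfall is caused by the dominance requirement.

# 3. A Bound for All Dominating Estimators

**Theorem 3.1** *Assume (2.1). If all partitions in $\Pi$ have $s\ge1$ ties and $J\ge2s(s+1)$, then*
$$G(\Pi,L)\le100^s\left(\frac{J\,(J^2L/s)^{s-2}}{|\Pi|}\right)^{1/2}+J^{-10}.$$

The reason is the birthday problem. If $J$ unrelated locations are spread over a range of order $J^2L$, a few of them fall close together by accident while the rest stay separated. Almost nothing can be gained on average under such a diffuse distribution. A dominating estimator must then be close to OLS in mean square, and this includes the samples with accidental coincidences. These samples look like those from a system with true ties.

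# 4. Tapered Pooling

## 4.1. The Estimator

Let $\Pi$ be a family of partitions with at least three ties each. Put $\ell=L/10$ and choose radii $0<\rho_s\le\ell/2$. Define the taper
$$\psi_s(u)=\min\Big\{1,\frac{2}{1+(u/\rho_s)^{s-2}}\Big\}\cdot\min\Big\{1,\Big(2-\frac{2u}{\ell}\Big)_+\Big\}.$$
With $y_\pi=x-P_\pi x$ and $s=s(\pi)$, set
$$g^1(x)=\sum_{\pi\in\Pi}\mathbb 1\{P_\pi x\in S_\pi(5\ell)\}\,\psi_s(|y_\pi|_\infty)\,\frac{(s-2)\,y_\pi}{|y_\pi|^2}.\tag{4.1}$$
The summand for $\pi$ vanishes outside $\Omega_\pi(2\ell)$. Hence at most one summand is active, and sorting the cell means identifies it. Write $T=\bigcup_{\pi\in\Pi}\Omega_\pi(2\ell)$.

Close to a pooled model, (4.1) is the James–Stein correction. Switching it off causes a small loss, which a second estimator has to cover.

**Proposition 4.1** *Assume (2.1), and suppose that $g^0$ and $H>0$ satisfy*
$$W_{g^0}(\delta)\ge\frac{P_\delta(X\in T)}{H\ell^2}\qquad\text{for all }\delta\in\mathbb R^J.\tag{4.2}$$
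*Let $\kappa$ be the maximum of $16(s-2)(20\rho_s/L)^{s-2}$ over the values of $s$ that occur in $\Pi$. Then $g=(g^1+\kappa Hg^0)/(1+\kappa H)$ is dominating. For $\pi\in\Pi$ with $s$ ties and $\delta\in S_\pi(L)$,*
$$W_g(\delta)\ge(s-2)\,\frac{1-2se^{-\rho_s^2/2}-J^{-10}}{1+\kappa H}.$$

It remains to obtain (4.2) with $H$ as small as possible.

## 4.2. Shrinking the Spacings

Let $w_1,\dots,w_{J-1}$ be the consecutive spacings of the sorted coordinates of $x$, and let $\tau=\tau(x)$ be the third smallest of them. Define
$$g^0_j(x)=\frac1{J^3\tau^2}\sum_{i<\operatorname{rank}(x_j)}\min\{w_i,\tau\}.\tag{4.3}$$
For $u$ in the Sobolev space $H^1(\mathbb R^J)$ write $\mathcal E(u)=\int|\nabla u|^2$.

**Lemma 4.1** *The correction (4.3) satisfies $W_{g^0}(\delta)\ge J^{-3}E_\delta[\tau(X)^{-2}]$. In particular, (4.2) holds with $H=4J^3$. Moreover, for $u\in H^1(\mathbb R^J)$ and $t>0$,*
$$\int_{\{\tau\le t\}}u^2\le4J^3t^2\,\mathcal E(u).\tag{4.4}$$

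## 4.3. A Hardy Inequality for Patterns

Large clusters arise by accident less often than pairs. The next theorem converts this into a smaller value of $H$.

**Theorem 4.1** *Fix a pattern $\mathbf m$ with $s\ge3$, and let $A$ be the union of the sets $\Omega_\pi(1)$ over all $\pi$ with this pattern. There is a constant $C$, depending only on $\mathbf m$, such that*
$$\int_Au^2\le C\,J^{(3-q)_+}(\log J)^{14}\,\mathcal E(u)\qquad\text{for all }u\in H^1(\mathbb R^J).$$

A standard minimax argument turns such an inequality into an estimator.

**Lemma 4.2** *Let $v\ge0$ be bounded and measurable with $\int vu^2\le4\mathcal E(u)$ for all $u\in H^1(\mathbb R^J)$. Then some $g^0$ satisfies $W_{g^0}(\delta)\ge E_\delta v(X)$ for all $\delta$.*

If $\Pi$ consists of the partitions with pattern $\mathbf m$, then $T=2\ell A$. Rescaling Theorem 4.1 and taking $v=\mathbb 1_T/(H\ell^2)$ gives (4.2) with
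$$H=C\,J^{(3-q)_+}(\log J)^{14}.\tag{4.5}$$
Unlike (4.3), this estimator is not explicit.

# 5. Risk Thresholds

The first result concerns the number of ties.

**Theorem 5.1** *Let $0<\varepsilon<1$. There is a $J_0(\varepsilon)$ such that the following holds for all $J\ge J_0(\varepsilon)$ and all $L$ satisfying (2.1).*

*(i) If $1\le s\le2+(3-\varepsilon)\log J/\log L$, then $G_s\le J^{-\varepsilon/3}$.*

*(ii) One dominating estimator, built from (4.1) and (4.3) and depending only on $J$, $L$ and $\varepsilon$, has gain at least $(1-3/\log J)(s(\pi)-2)$ on $S_\pi(L)$ for every $\pi$ with $s(\pi)\ge2+(3+\varepsilon)\log J/\log L$.*

The guaranteed gain thus jumps from nothing to that of the James–Stein estimator that is told the partition. By Proposition 2.1, the latter is within two units of the best possible. At the smallest separation allowed by (2.1), the jump occurs at $(6+o(1))\log J/\log\log J$ ties.

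The second result gives the critical separation for each fixed pattern.

**Theorem 5.2** *Fix a pattern $\mathbf m$ with $s\ge3$, and let $J\to\infty$ with $L=L_J$ satisfying (2.1).*

*(i) $G_{\mathbf m}=O\big((L^{s-2}/J^{3-q})^{1/2}\big)$.*

*(ii) If $L^{s-2}\big/\big(J^{(3-q)_+}(\log J)^{14}\big)\to\infty$, then $\liminf G_{\mathbf m}\ge s-2$.*

*(iii) For the worst case over all patterns with $s$ ties, no logarithm is needed. We have $G_s\to0$ if and only if $L^{s-2}/J^3\to0$, and $\liminf G_s\ge s-2$ if $L^{s-2}/J^3\to\infty$.*

Table 5.1: Critical Separation up to Logarithmic Factors

| Pattern | $s$ | $q$ | Critical $L$ |
|---|---|---|---|
| (2,2,2) | 3 | 0 | $J^3$ |
| (3,2) | 3 | 1 | $J^2$ |
| (4) | 3 | 2 | $J$ |
| (2,2,2,2) | 4 | 0 | $J^{3/2}$ |
| (3,2,2) | 4 | 1 | $J$ |
| (3,3) or (4,2) | 4 | 2 | $J^{1/2}$ |
| (5) | 4 | 3 | $1$ |

The patterns (4) and (5) yield the following corollary.

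**Corollary 5.1** *Let $J\to\infty$ with $L/(\log J)^7\to\infty$ and $L/J\to0$. Then*
$$G_{(4)}\to0\qquad\text{and}\qquad\liminf G_{(5)}\ge2 .$$

If the labels of four tied groups are known, PCS applied to these groups is dominating and has a fixed positive gain for every $J$. If the labels are unknown, no dominating estimator can guarantee a fixed fraction of this gain in the range of Corollary 5.1, although the data reveal the labels. A fifth tied group removes the obstruction.

# 6. Concluding Remarks

The loss of the PCS advantage in distant systems can be repaired by other dominating estimators above the thresholds of Section 5, and by none below them. The results concern the Gaussian model with known variances, and the constants are not tuned for applications. They also concern exact dominance: by (A.4) below, $g^1$ alone exceeds the OLS risk by at most $\kappa/\ell^2$. Three questions remain open: the exact logarithmic factors when $q\ge1$, an explicit estimator that attains (4.5), and adaptation to $L$.

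# A. Appendix

Let $B=\{|Z|_\infty<L/4\}$. If $\delta\in S_\pi(L)$, then on $B$ we have $X\in\Omega_\pi(L/2)$ and $P_\pi X\in S_\pi(L/2)$. Since $P(B^c)\le Je^{-L^2/32}$, (2.1) and the Cauchy–Schwarz inequality give
$$E\big[(2|Z|^2+JL^2)\mathbb 1_{B^c}\big]\le J^{-10}.\tag{A.1}$$

## A.1. Proof of Lemma 2.1 and Proposition 2.1

**Proof of Lemma 2.1:** Let $X$ have precisions $\gamma_j$. Add independent normal noise $\xi$ so that $\tilde X=X+\xi$ has precisions $\tilde\gamma_j\in[a\gamma_j,\gamma_j]$. Given a dominating $\tilde g$ for the noisier problem, put $g(x)=aE\tilde g(x+\xi)$. We have $E[\gamma_j(X_j-\delta_j)\mid\tilde X]=\tilde\gamma_j(\tilde X_j-\delta_j)$. By Jensen's inequality the gain of $g$ is at least
$$2aE\sum_j\tilde\gamma_j(\tilde X_j-\delta_j)\tilde g_j(\tilde X)-a^2E\sum_j\gamma_j\tilde g_j(\tilde X)^2,$$
which is at least $a$ times the gain of $\tilde g$. Apply this to compare $\gamma$ with the constant precisions $\gamma_{\min}$ and $\gamma_{\max}$, and rescale. ∎

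**Proof of Proposition 2.1:** The set $S_\pi(L)$ contains arbitrarily large balls of $V_\pi$. The minimax risk over such balls tends to $\dim V_\pi=J-s$, which gives the first claim. The pretest estimator equals $P_\pi X$ on $B$, and its correction always satisfies $|g|^2\le JL^2/4$. By (A.1) its risk is at most $J-s+J^{-10}$. ∎

## A.2. Proof of Theorem 3.1

Let $g$ be dominating, with gain at least $\eta$ on $S_\pi(L)$ for every $\pi\in\Pi$. Put $M=J^2L/s$ and let $p$ be the density of $\mathcal N(0,(1+M^2)I_J)$.

*Step 1: $g$ is small near some partition.* Dominance implies $E_\delta|g|^2\le4J$ for all $\delta$, so $\int|g|^2p$ is finite. Averaging $W_g\ge0$ over $\delta\sim\mathcal N(0,M^2I_J)$ yields
$$\int|g|^2p\le\frac{2}{1+M^2}\int x'g(x)\,p(x)\,dx .$$
By the Cauchy–Schwarz inequality, $\int|g|^2p\le4J/(1+M^2)$. The sets $\Omega_\pi(L/2)$ are disjoint. Hence there is a $\pi\in\Pi$ such that $\Omega=\Omega_\pi(L/2)$ satisfies
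$$\int_\Omega|g|^2p\le\frac{4J}{(1+M^2)|\Pi|}.$$

*Step 2: a prior with true ties.* From now on let $\delta\sim\mathcal N(0,M^2P_\pi)$, independently of $Z$. Then $X\sim\mathcal N(0,I+M^2P_\pi)$, whose density is at most $(1+M^2)^{s/2}p$. Therefore
$$E\big[\mathbb 1_\Omega(X)|g(X)|^2\big]\le 4\cdot2^{s/2}JM^{s-2}/|\Pi|.\tag{A.2}$$

Let $S$ be the event $\delta\in S_\pi(L)$. The block values are independent, and a block of size $m\le s+1$ has variance $M^2/m$. Reveal them one at a time, singletons included. Each has to avoid a set of length at most $2JL$. It fails to do so with conditional probability at most $\sqrt m\,JL/M\le ms/J\le1/2$. The block sizes sum to $J$, so $P(S)\ge e^{-2s}$.

*Step 3: the gain under this prior.* On $S\cap B$ we have $X\in\Omega$. On $B^c$ we use $2Z'g-|g|^2\le|Z|^2$. With (A.1) and the independence of $S$ and $Z$,
$$\eta P(S)\le2E\big[\mathbb 1_\Omega(X)|Z'g(X)|\big]+J^{-10}P(S).\tag{A.3}$$
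Given $X$, the vector $Z$ is normal with mean $\zeta=(I+M^2P_\pi)^{-1}X$ and covariance at most $I$. Thus $E[\,|Z'g(X)|\mid X]\le(|\zeta|+1)|g(X)|$. In addition,
$$E|\zeta|^2=s+\frac{J-s}{1+M^2}\le s+1 .$$
The Cauchy–Schwarz inequality, (A.2) and (A.3) give
$$\eta\le4(\sqrt{s+1}+1)\,e^{2s}\,2^{s/4}\big(JM^{s-2}/|\Pi|\big)^{1/2}+J^{-10}.$$
The leading factor is at most $100^s$. ∎

## A.3. Proof of Proposition 4.1

Fix $\pi$ with $s$ ties. On the $s$-dimensional space $V_\pi^\perp$ let $\Psi(y)=(s-2)\psi_s(u)y/|y|^2$, where $u=|y|_\infty$. Since $u$ is homogeneous of degree one, almost everywhere
$$U(y):=2\operatorname{div}\Psi-|\Psi|^2=\frac{s-2}{|y|^2}\Big[(s-2)(2\psi_s-\psi_s^2)+2u\psi_s'\Big].$$
Write $\varphi(u)=2/(1+(u/\rho_s)^{s-2})$. Differentiation shows that $(s-2)(2\varphi-\varphi^2)+2u\varphi'=0$. There are four ranges.

- For $u<\rho_s$ we have $U=(s-2)^2/|y|^2$.
- For $\rho_s<u<\ell/2$ we have $\psi_s=\varphi$ and $U=0$.
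- For $\ell/2<u<\ell$ we have $\psi_s=c\varphi$ with $c=2-2u/\ell\in(0,1)$. Since $2\psi_s-\psi_s^2\ge c(2\varphi-\varphi^2)$, the bracket is at least $-4u\varphi/\ell$. Using $|y|\ge u\ge\ell/2$ and $\varphi\le2(2\rho_s/\ell)^{s-2}$, we get $U\ge-\kappa/\ell^2$.
- For $u>\ell$ we have $U=0$.

The summands in (4.1) are supported in the disjoint sets $\Omega_\pi(2\ell)$, so their gains add. For every $\delta$, the vectors $P_\pi X$ and $Y_\pi=X-P_\pi X$ are independent. Stein's identity on $V_\pi^\perp$, applied conditionally on $P_\pi X$, gives
$$W_{g^1}(\delta)\ge\sum_{\pi\in\Pi}P_\delta\big(P_\pi X\in S_\pi(5\ell)\big)\,E_\delta\Big[\frac{(s-2)^2}{|Y_\pi|^2}\mathbb 1\{|Y_\pi|_\infty<\rho_s\}\Big]-\frac\kappa{\ell^2}P_\delta(X\in T).\tag{A.4}$$
By concavity and (4.2), $(1+\kappa H)W_g(\delta)$ is at least the sum over $\pi$ in (A.4). In particular $g$ is dominating.

Now let $\delta\in S_\pi(L)$ and keep only the term for $\pi$. Its first factor is at least $P(B)\ge1-J^{-10}$. The vector $Y=Y_\pi$ is standard normal on $V_\pi^\perp$, so its length and direction are independent. For a given direction, both $|Y|^{-2}$ and $\mathbb 1\{|Y|_\infty<\rho_s\}$ decrease in the length. They are therefore positively correlated, and
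$$E\big[|Y|^{-2}\mathbb 1\{|Y|_\infty<\rho_s\}\big]\ge\frac{P(|Y|_\infty<\rho_s)}{s-2}\ge\frac{1-2se^{-\rho_s^2/2}}{s-2}.$$
The last step uses that $Y$ has at most $2s$ nonzero coordinates, each of variance at most one. ∎

## A.4. Proof of Lemma 4.1

Put $h=J^3g^0$. On a region where the order of the coordinates is fixed, use the linear coordinates $(\min_jx_j,w_1,\dots,w_{J-1})$. The divergence is invariant under this change. The vector field $h$ has components $0$ and $\min\{w_i,\tau\}/\tau^2$ for $i=1,\dots,J-1$.

The two smallest spacings each contribute $\tau^{-2}$ to the divergence. The third smallest contributes $-\tau^{-2}$, and the others contribute zero. Hence $\operatorname{div}h=\tau^{-2}$ almost everywhere. Since $|h|^2\le J^3\tau^{-2}$,
$$2\operatorname{div}g^0-|g^0|^2\ge J^{-3}\tau^{-2}.\tag{A.5}$$

Equal coordinates receive equal values of $h$. So $h$ is continuous across changes of order and locally Lipschitz outside $\{\tau=0\}$. This set is a finite union of subspaces of codimension three. With $d$ the distance to it, $|h|$ and $|\nabla h|$ are bounded by multiples of $d^{-1}$ and $d^{-2}$. Hence $h$ is weakly differentiable, and $|h|^2$ and $|\nabla h|$ are integrable under every $\mathcal N(\delta,I)$. Stein's identity and (A.5) give the bound on $W_{g^0}$.

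On $\Omega_\pi(t)$ each block occupies consecutive ranks, so $s(\pi)$ spacings are smaller than $t$. Thus $\tau<2\ell$ on $T$, and (4.2) holds with $H=4J^3$.

Finally, for smooth compactly supported $u$,
$$\int(2\operatorname{div}g^0-|g^0|^2)u^2=-\int\big(4u\,\nabla u'g^0+u^2|g^0|^2\big)\le4\mathcal E(u).$$
Together with (A.5) and a density argument, this proves (4.4). ∎

## A.5. Proof of Theorem 4.1

Write $\Lambda=\log J$ and $\mathcal E=\mathcal E(u)$. Constants $C$ depend only on the pattern. Since $A\subset\{\tau\le1\}$, inequality (4.4) covers bounded $J$, and we may assume that $J$ is large.

Let $r\in\{1,2,4,\dots\}$. An *$r$-cell* is an interval $[ir,(i+1)r)$ with $i\in\mathbb Z$, and an *$r$-cube* is a product of $J$ such cells. For $x\in\mathbb R^J$ define:

- $k_r$, the largest number of coordinates in one $r$-cell, and $\nu_r=k_r/r$;
- $N_r$, the number of pairs of coordinates that share an $r$-cell;
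- $a_r$, the fraction of the volume of the $r$-cube containing $x$ that belongs to $A$.

These functions are constant on $r$-cubes, and $\nu_r/2\le\nu_{2r}\le\nu_r$.

We use the Poincaré and logarithmic Sobolev inequalities (Bakry et al., 2014, Chapters 4 and 5). For the uniform distribution on a cube of side $t$, in any dimension,
$$\operatorname{Var}f\le t^2E|\nabla f|^2,\qquad \operatorname{Ent}f^2:=E\Big[f^2\log\frac{f^2}{Ef^2}\Big]\le t^2E|\nabla f|^2.\tag{A.6}$$

**Step 1: the volume of $A$ in a cube.** We show that on cubes meeting $A$,
$$\nu_r\le s+1,\qquad a_r\le C\,J^{(3-q)_+}\,\nu_r^3\,e^{-N_r/(8r)}.\tag{A.7}$$
For $x\in A$, deleting $s$ coordinates leaves points that are at least one apart. Hence $k_r\le r+s$, which is the first claim.

Draw $x$ uniformly from the cube, so that its coordinates are independent. Call two coordinates close if they are less than one apart, and let $\lambda$ be the expected number of close pairs. The densities of the coordinates sum to at most $\nu_r$. Two coordinates in one cell are close with probability between $1/r$ and $2/r$. Therefore
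$$N_r/r\le\lambda\le J\nu_r .$$
Moreover, the expected number of sets of $m$ mutually close coordinates is at most $\lambda(2\nu_r)^{m-2}$.

Delete any set of at most $2s$ coordinates, and let $\lambda'$ and $N'$ refer to those that remain. Then $\lambda'\ge\lambda-4s\nu_r\ge\lambda-C$. Let $z$ be the number of pairs of adjacent cells that are both still occupied. Coordinates in adjacent cells are close with probability $1/(2r^2)$. Using $kk'\le1+k(k-1)+k'(k'-1)$ for the occupation numbers of adjacent cells gives
$$\lambda'\le\frac{2N'}r+\frac{z+4N'}{2r^2}\le\frac{4N'}r+\frac z{2r^2}.$$

Let $P_0$ be the probability that no two remaining coordinates are close. For $k$ uniform points in one cell this probability is $(1-(k-1)/r)_+^k$, so $P_0\le e^{-2N'/r}$. There are also at least $z/2$ disjoint pairs of adjacent occupied cells, so $P_0\le e^{-z/(4r^2)}$. The geometric mean of these bounds yields $P_0\le e^{-\lambda'/4}\le Ce^{-\lambda/4}$.

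On $\Omega_\pi(1)$, each of the $b$ clusters is mutually close and no two singletons are close. These $b+1$ events are independent. Summing over $\pi$,
$$a_r\le Ce^{-\lambda/4}\prod_{i=1}^b\lambda(2\nu_r)^{m_i-2}\le C\lambda^b\nu_r^q\,e^{-\lambda/4}.$$
If $q\ge3$, use $\nu_r^q\le C\nu_r^3$. If $q<3$, use $\lambda^b=\lambda^{3-q}\lambda^{s-3}\le(J\nu_r)^{3-q}\lambda^{s-3}$. In both cases $e^{-\lambda/8}$ absorbs the remaining power of $\lambda$, and (A.7) follows.

**Step 2: a drop in density costs energy.** Let $r<R\le J^7$ be powers of two and let $r\sigma\ge\Lambda^4/2$. We show that
$$\int_{\{\nu_r\ge\sigma,\ \nu_R\le\sigma/2\}}u^2\le C\Lambda^2\,\frac R\sigma\,\mathcal E.\tag{A.8}$$
Put $\epsilon=1/(20\Lambda)$. There are at most $11\Lambda$ doublings between $r$ and $R$, and $(1+\epsilon)^{11\Lambda}<2$. Consider the doublings up to the first scale at which $\nu$ is at most $\sigma/2$. One of them must reduce $\nu$ by a factor of at least $1+\epsilon$. The set in (A.8) is therefore covered by
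$$D_t=\{\nu_t>\sigma/2,\ \nu_t\ge(1+\epsilon)\nu_{2t}\},\qquad t=r,2r,\dots,R/2 .$$

Let $Q$ be a $2t$-cube that meets $D_t$. On $Q$ the value $k=k_{2t}$ is constant and exceeds $t\sigma/2$. Under the uniform distribution on $Q$, the occupation number of each $t$-cell is stochastically bounded by a binomial $(k,1/2)$ variable. At most $2J$ such cells can be occupied, and on $D_t$ one of them holds at least $(1+\epsilon)k/2$ coordinates. Put $\alpha=\epsilon^2t\sigma/8$, which is at least $6\Lambda$ for large $J$. By Hoeffding's inequality, $D_t$ has relative volume at most $2Je^{-\epsilon^2k/2}\le e^{-\alpha}$ in $Q$.

Let $\bar u$ be the mean of $u$ on $Q$ and $f=u-\bar u$. The variational formula for entropy and (A.6) give
$$\alpha E[f^2\mathbb 1_{D_t}]\le\operatorname{Ent}f^2+Ef^2\cdot\log Ee^{\alpha\mathbb 1_{D_t}}\le Ct^2E|\nabla u|^2,$$
because $Ee^{\alpha\mathbb 1_{D_t}}\le2$. Consequently
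$$\int_{D_t\cap Q}u^2\le\frac{Ct^2}\alpha\int_Q|\nabla u|^2+2e^{-\alpha}\int_Qu^2 .$$
Since $k\ge4$, each such $Q$ lies in $\{\tau\le2t\}$. Sum over $Q$, and use (4.4) together with $J^3e^{-\alpha}\le C/\alpha$. This gives
$$\int_{D_t}u^2\le Ct^2\mathcal E/\alpha\le C\Lambda^2t\,\mathcal E/\sigma .$$
Summing over $t$ proves (A.8).

**Step 3: decomposition over scales.** Let $u_r$ be the function obtained by averaging $u$ over $r$-cubes, and let $d_r=u_r-u_{2r}$. Since $u_r\to0$ in $L^2$ as $r\to\infty$,
$$u=(u-u_1)+\sum_rd_r .$$
By (A.6), $\int(u-u_1)^2\le\mathcal E$ and $\int d_r^2\le4r^2\mathcal E$. The function $d_r$ is constant on $r$-cubes, so $\int_Ad_r^2=\int a_rd_r^2$. By (A.7),
$$\Big(\int_Au^2\Big)^{1/2}\le\mathcal E^{1/2}+CJ^{(3-q)_+/2}\sum_rI_r^{1/2},\qquad I_r=\int_{\{\nu_r\le s+1\}}\nu_r^3e^{-N_r/(8r)}d_r^2 .\tag{A.9}$$
For $r>J^3$ we use $\nu_r\le J/r$ to get $I_r\le4J^3\mathcal E/r$. These scales contribute at most $C\mathcal E^{1/2}$ to the sum. There are $O(\Lambda)$ other scales, so it suffices to prove $I_r\le C\Lambda^{12}\mathcal E$ for $r\le J^3$.

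Cubes with $\nu_r^3r^2\le\Lambda^{12}$ contribute at most $4\Lambda^{12}\mathcal E$ to $I_r$. Cubes with $N_r\ge48\Lambda r$ contribute at most $CJ^{-6}r^2\mathcal E\le C\mathcal E$. The remaining cubes have
$$k_r>\Lambda^4\qquad\text{and}\qquad N_r<48\Lambda r .$$
Sort them into $O(\Lambda)$ classes according to the integer power of two $\sigma$ with $\sigma\le\nu_r<2\sigma$, and fix a nonempty class. Then $r\sigma\ge\Lambda^4/2$, and in particular $1/r\le\sigma/8$.

For a power of two $R\ge r$, an $R$-cell consists of $R/r$ cells of length $r$. Their occupation numbers $k$ satisfy $\sum(k-1)_+^2\le2N_r$. By the Cauchy–Schwarz inequality, the $R$-cell contains at most $R/r+\sqrt{2N_rR/r}$ coordinates. On our class this gives
$$\nu_R\le\sigma/8+\sqrt{96\Lambda/R}.\tag{A.10}$$
Let $R\ge r$ be the smallest power of two with $\sqrt{96\Lambda/R}\le\sigma/8$. Then $\nu_R\le\sigma/4$, so $R>2r$, and minimality gives $R\le C\Lambda/\sigma^2\le J^7$. The class is contained in
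$$D=\{\nu_{2r}\ge\sigma/2,\ \nu_R\le\sigma/4\}.$$
This set is a union of $2r$-cubes, and on each of them $d_r$ is an orthogonal projection of $u$. Applying (A.8) with $(2r,R,\sigma/2)$ in place of $(r,R,\sigma)$,
$$\int_Dd_r^2\le\int_Du^2\le C\Lambda^3\sigma^{-3}\mathcal E .$$
Since $\nu_r^3<8\sigma^3$, the class contributes at most $C\Lambda^3\mathcal E$ to $I_r$. All classes together contribute at most $C\Lambda^4\mathcal E$. Hence $I_r\le C\Lambda^{12}\mathcal E$, and squaring (A.9) proves the theorem. ∎

## A.6. Proof of Lemma 4.2

Take points $\delta_1=0,\delta_2,\dots,\delta_k$ and any prior on them, and let $p$ be the marginal density of $X$. By Stein's identity, $g=-\nabla\log p$ has average gain
$$\int|\nabla p|^2/p=4\mathcal E(\sqrt p)\ge\int vp .$$
Consider the vectors in $\mathbb R^k$ that lie coordinatewise below $(W_g(\delta_i)-E_{\delta_i}v)_{i\le k}$ for some $g$. They form a convex set, because $W_g$ is concave in $g$. If this set missed $(-\epsilon,\dots,-\epsilon)$ for some $\epsilon>0$, a separating hyperplane would yield a prior that contradicts the last display.

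It follows that the sets
$$K_{\delta,\epsilon}=\{g\in L^2(\mathcal N(0,I)):\ W_g(\delta)\ge E_\delta v-\epsilon\}$$
have the finite intersection property. They are convex. They are also closed, by Fatou's lemma applied to the risk along almost everywhere convergent subsequences. Hence they are weakly closed. The set $K_{0,1}$ is bounded and thus weakly compact. So the intersection of all $K_{\delta,\epsilon}$ is nonempty. ∎

## A.7. Proof of Theorems 5.1 and 5.2

Let $J\ge2s(s+1)$. The number of partitions consisting of $s$ pairs and otherwise singletons is
$$\frac{J!}{(J-2s)!\,2^ss!}\ge\frac{(J/2)^{2s}}{(2s)^s}.$$
Theorem 3.1 therefore gives an absolute constant $C$ with
$$G_s\le C^s\big(L^{s-2}/J^3\big)^{1/2}+J^{-10}.\tag{A.11}$$

**Proof of Theorem 5.1:** In (i) we have $L^{s-2}\le J^{3-\varepsilon}$. By (2.1) we also have $s=O(\log J/\log\log J)$. Hence (A.11) applies for large $J$ with $C^s=J^{o(1)}$, and the claim follows.

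For (ii), let $\Pi$ contain all partitions with $s\ge2+(3+\varepsilon)\log J/\log L$. They all have $s\ge3$. Apply Proposition 4.1 with $H=4J^3$ and
$$\rho_s=2\sqrt{\log\max\{s,\log J\}} .$$
Then $20\rho_s/L\le2/5$ and $2se^{-\rho_s^2/2}\le2/\log J$.

For $s\ge(\log J)^2$, the quantity $16(s-2)(2/5)^{s-2}$ is eventually smaller than any fixed negative power of $J$. For $s<(\log J)^2$ we have $20\rho_s\le L^{o(1)}$ uniformly, and so
$$(20\rho_s/L)^{s-2}\le J^{-(3+\varepsilon)(1-o(1))}.$$
Thus $\kappa H\le J^{-\varepsilon/2}$ for large $J$, and the gain is at least $(1-3/\log J)(s-2)$. ∎

**Proof of Theorem 5.2:** The number of partitions with pattern $\mathbf m$ is of order $J^{s+b}=J^{2s-q}$. Theorem 3.1 gives (i).

For (ii), take $H$ from (4.5), so that $H/L^{s-2}\to0$. Let $\rho_s\to\infty$ so slowly that $\rho_s\le L/20$ and $\kappa H\to0$, and apply Proposition 4.1.

The same argument with $H=4J^3$ and all partitions with $s$ ties proves the last claim of (iii). The constant radius $\rho_s=\sqrt{2\log(8s)}$ gives $G_s\ge c\min\{1,L^{s-2}/J^3\}$ for large $J$, where $c>0$ depends only on $s$. Together with (A.11), this proves the equivalence in (iii). ∎
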